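# On the representation cost of ResNets: From one logarithm to two using high dimensional lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely deep ResNet with residuals in a Reproducing Kernel Hilbert Space (RKHS) can be run in any ambient dimension $q$. One extra channel is enough to interpolate scalar labels, and we ask what the other channels buy. We estimate, uniformly in $q$, the smallest norm of a control that fits a given target. For Matérn kernels, this cost is the logarithm of the kernel norm of the target, up to constant factors, for every target and every $q$. For the Gaussian kernel and enough channels, it is the logarithm of the inverse radius of analyticity, up to constant factors and a term that is nearly doubly logarithmic in the accuracy. Lifting then gives an exponential gain: the cost of $N$ random labels on separated inputs is polynomial in $N$ for fixed $q$, and falls to $\Theta(\log N)$ at the threshold $q=(\log N)^{1+o(1)}$. Gradient descent started at zero never uses the extra channels, so any interpolant it finds for these labels is exponentially larger in norm than the best one.

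## 1 Introduction

Residual networks usually begin by embedding the data in a space of larger dimension. For continuous models this has a topological justification: a flow is a diffeomorphism, and it needs an additional direction to separate nested classes. That argument accounts for one additional channel. It does not say whether further channels help, or by how much.

The model of Barboni, Peyré and Vialard [1] is well suited to this question. Their kernels are given by the same formula in every dimension, so that norms of controls can be compared across dimensions. They use a high dimensional lifting to make gradient descent (GD) converge. We study its effect on the norm of the solutions.

**Kernels.** For $\nu\in(2,\infty)$, the Matérn kernel of [1] is the mixture of Gaussians
$$k(t)=\int_0^\infty e^{-t^2/2\sigma^2}p_\nu(\sigma)\,d\sigma,\qquad p_\nu(\sigma)\propto\sigma^{2\nu-1}e^{-\nu\sigma^2},\tag{1}$$
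where $p_\nu$ is a probability density. The case $\nu=\infty$ is the Gaussian kernel $k(t)=e^{-t^2/2}$. Let $V_q$ be the RKHS of vector fields on $\mathbb R^q$ with kernel $K(z,z')=k(|z-z'|)\,\mathrm{Id}_q$. For $\nu<\infty$ it is the Sobolev space $H^{\nu+q/2}$, with an equivalent norm.

**Definition 1 (RKHS-NODE [1]).** Let $q\ge d+1$, let $Ax=(x,0)\in\mathbb R^q$ for $x\in\mathbb R^d$, and let $Bz=z_q$ be the last coordinate. For a control $v\in L^2([0,1],V_q)$, the output is $F(v,x)=Bz(1)$, where
$$\dot z(t)=v_t(z(t)),\qquad z(0)=Ax .$$

These are the scaling matrices of [1] with scale $1$, padded with zeros. Increasing $q$ therefore adds channels without rescaling the data.

**Representation cost.** A *target* is a function $f:X\to[-1,1]$ on a nonempty set $X\subset[-1,1]^d$. The set $X$ may be a finite training set or a continuum.

**Definition 2.** The cost of $f$ at accuracy $\epsilon\ge0$ is
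$$\mathcal R_q(f,\epsilon)=\inf\Big\{\|v\|_{L^2}:\ \sup_{x\in X}|F(v,x)-f(x)|\le\epsilon\Big\},\qquad \mathcal R_q(f)=\mathcal R_q(f,0).$$

This is the quantity that weight decay penalizes. Its shallow counterpart is the *kernel norm* $\|f\|_X$, the smallest norm of an extension of $f$ in the scalar RKHS of $k$ on $\mathbb R^d$. For a finite dataset with labels $y$ and kernel matrix $\mathbb K$, one has $\|y\|_X^2=y^\top\mathbb K^{-1}y$. Our question is how $\mathcal R_q$ depends on $f$ and on $q$.

## 2 Related works and contributions

**Additional channels.** Augmenting the state was proposed in [2, 3], and its approximation power was studied in [4]. Younes [3] observes on an example that an extra dimension shortens the optimal deformation, and suggests perturbing the added coordinates to break symmetries. Control theory gives explicit interpolating flows, with bounds on their numbers of neurons and switches [5, 6]. We know of no earlier matching bounds on the optimal norm that are uniform in the number of channels.

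**Norms and function spaces.** Representation costs have been studied for shallow and finite-depth networks; see [7] and the recent framework of [8]. At infinite depth, flow-induced norms are introduced in [9], and minimal-norm RKHS flows are studied in [3, 10]. For increasing maps of the line and ReLU fields, [11] controls the cost by the total variation of the logarithm of the derivative. In a fixed dimension, flows of bounded Sobolev length are bounded in the Sobolev norm [12]. Those estimates depend on the dimension, so they cannot decide whether lifting helps.

**Contributions.**

- For Matérn kernels, $\mathcal R_q(f)\asymp\log(1+\|f\|_X)$ for all $X$, $f$ and $q$ (Theorem 1).
- For the Gaussian kernel with enough channels, the cost of every target is governed by its radius of analyticity (Theorem 2).
- We determine how many channels this takes, and the trade-off with fewer channels (Theorem 3).
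- GD started at zero cannot obtain this gain (Corollary 1).

Several ingredients are classical: Meyer's telescoping argument for compositions [13], frequency doubling by depth [14], localized Dirichlet kernels [15], and the counting of analytic functions by Taylor coefficients [16].

**Notations.** We write $|\cdot|$ for the Euclidean or Hermitian norm, and use the operator norm for differentials. The positive constants $c,C$ may change from line to line. They depend only on $d$, $\nu$ and the exponents $\eta,\beta$ introduced below. They never depend on $q$, $X$, $f$ or $\epsilon$. We write $\asymp$ for equality up to such constants, and set $\inf\emptyset=+\infty$.

## 3 Dimension-free properties of the residuals

The *length* of a control on any time interval is $\ell=\int\|v_t\|\,dt$. On $[0,1]$ we have $\ell\le\|v\|_{L^2}$, with equality after reparameterizing at constant speed. We may thus work with lengths, which add under concatenation.

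By [1, Section 5 and Appendix D], $|v(z)|\le\|v\|$ and $\|Dv(z)\|\le\kappa\|v\|$, with $\kappa$ independent of $q$. A flow $\phi$ of length $\ell$ therefore satisfies
$$e^{-\kappa\ell}|z-z'|\le|\phi(z)-\phi(z')|\le e^{\kappa\ell}|z-z'| .\tag{2}$$

Let $\mathcal E=\mathrm{Span}(e_1,\dots,e_d,e_q)$, and let $V_{\mathcal E}$ be the closed span of the fields $K(\cdot,z)p$ with $z,p\in\mathcal E$. Restriction to $\mathcal E$ is an isometry from $V_{\mathcal E}$ onto $V_{d+1}$, so $\mathcal R_q\le\mathcal R_{d+1}$.

Let $\mathcal G_\sigma$ be the RKHS of vector fields with kernel $e^{-|z-z'|^2/2\sigma^2}\mathrm{Id}_q$, and let $\|\cdot\|_\sigma$ be its norm. The following property is proven in Appendix A.

**Property 1 (Gaussian fields).** *Every $g\in\mathcal G_\sigma$ extends to an entire map. Let $a>0$.*

**(i)** *One has $|g(\zeta)|\le e^{|\operatorname{Im}\zeta|^2/\sigma^2}\|g\|_\sigma$. If $|\operatorname{Im}\zeta|\le a\sigma$, then $\|Dg(\zeta)\|\le C_a\sigma^{-1}\|g\|_\sigma$.*

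**(ii)** *Let $\phi:\mathbb R^d\to\mathbb R^q$ satisfy $|\phi(x)-\phi(x')|\ge|x-x'|/\Lambda$, and let $\psi:\mathbb R^d\to\mathbb C^q$ be continuous with $|\psi-\phi|\le a\sigma$. Then*
$$\|g\circ\psi\|_{L^2(\mathbb R^d)}\le C_a(\Lambda\sigma)^{d/2}\|g\|_\sigma .$$

We also use the explicit description of the Gaussian RKHS [17]. For a center $o\in\mathbb R^q$ and a polynomial field $P=\sum_\alpha c_\alpha(z-o)^\alpha$,
$$\big\|e^{-|z-o|^2/2}P\big\|_{\mathcal G_1}^2=\|P\|_{\mathcal F}^2:=\sum_\alpha\alpha!\,|c_\alpha|^2 .\tag{3}$$

## 4 Representation cost with Matérn residuals

Here $\nu<\infty$ and $s=\nu+d/2$. Complete proofs are in Appendix B. The main step is a composition estimate that does not depend on the ambient dimension.

**Property 2 (Composition).** *Let $\Lambda\ge1$ and $\phi=A+U$ with $U\in H^s(\mathbb R^d,\mathbb R^q)$. Assume that $\Lambda^{-1}|x-x'|\le|\phi(x)-\phi(x')|\le\Lambda|x-x'|$ for all $x,x'$. Then, for every $v\in V_q$,*
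$$\|v\circ\phi\|_{H^s}\le C\|v\|\big(\Lambda^{s+d/2}+\|U\|_{H^s}\big).$$

The coefficient of $\|U\|_{H^s}$ does not involve $\Lambda$. For this reason Grönwall's lemma produces a single exponential in the length, which is the correct order.

**Theorem 1.** *For every target $f$ and every $q\ge d+1$,*
$$c\log(1+\|f\|_X)\le\mathcal R_q(f)\le C\log(1+\|f\|_X).$$
*In particular, $c\,\mathcal R_{d+1}(f)\le\mathcal R_q(f)\le\mathcal R_{d+1}(f)$.*

The deep model thus represents exactly the same targets as the kernel machine. Depth replaces the norm by its logarithm, and lifting gains at most a constant factor.

## 5 Lowering the cost with Gaussian residuals and high dimensional lifting

From now on $\nu=\infty$, and $\eta\in(0,1/2]$ is fixed. Complete proofs are in Appendix C.

### 5.1 Representation cost with high-dimensional lifting

For $r\in(0,1]$, let $X_r\subset\mathbb C^d$ be the union of the open polydiscs of radius $r$ centered at the points of $X$. Let $\mathcal H(X,r)$ be the set of holomorphic functions on $X_r$ that are bounded by $2$ and real at real points.

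**Definition 3 (Analytic complexity).** For $\epsilon\in(0,1/2]$, set
$$\mathcal A(f,\epsilon)=\inf\Big\{1+\log\tfrac1r:\ \exists g\in\mathcal H(X,r),\ \sup_X|g-f|\le\epsilon\Big\},\qquad J_\epsilon=3+\log\log\tfrac1\epsilon .$$

**Proposition 1.** *Let $r\in(0,1]$, $a=1+\log(1/r)$ and $\epsilon\in(0,1/2]$. In each of the two cases below, every $g\in\mathcal H(X,r)$ admits a control $v^g$ with $\sup_X|F(v^g,\cdot)-g|\le\epsilon$, and $F(v^g,x)$ is continuous in $g$ for the uniform norm.*

**(i)** *If $q\ge C(a+J_\epsilon)^{1+\eta}$, one can take $\|v^g\|_{L^2}\le C(a+J_\epsilon\log J_\epsilon)$.*

**(ii)** *If $\epsilon=1/2$ and $q\ge3d+2$, one can take $\|v^g\|_{L^2}\le Ca^2e^{Ca/q}$.*

*Sketch of proof for (i).* On a sphere centered at $o$, the Gaussian factor in (3) is constant, so polynomial dynamics can be run exactly. A Newton-type iteration brings the data close to a sphere, squaring the defect with each new channel. Repeated squaring then stores the functions $e^{i2^jx_l}$ in further channels. Their products span the trigonometric polynomials of exponentially large degree. One of these is written on the output channel with a small amplitude, and then amplified. ∎

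Conversely, a flow of length $\ell$ is holomorphic in a strip of width $ce^{-C\ell}$ in every dimension. This gives the following characterization.

**Theorem 2.** *Let $f$ be a target and $\epsilon\in(0,1/2]$.*

**(i)** *For every $q\ge d+1$, one has $\mathcal R_q(f,\epsilon)\ge c\,\mathcal A(f,\epsilon)-1$.*

**(ii)** *If $q\ge C(\mathcal A(f,\epsilon)+J_\epsilon)^{1+\eta}$, then $\mathcal R_q(f,2\epsilon)\le C\big(\mathcal A(f,\epsilon)+J_\epsilon\log J_\epsilon\big)$.*

For instance, when $R$ is large, a function analytic near the cube is approximated within $\exp(-e^{cR/\log R})$ by a control of norm $R$ in dimension $O(R^{1+\eta})$.

**Remark 1.** Some additive term that diverges as $\epsilon\to0$ is necessary. The constant $1$ on the cube has $\mathcal A=1$. Outputs of controls of bounded norm, in any dimensions, are uniformly bounded on a fixed complex strip (Appendix C.4). They are also bounded in $L^2(\mathbb R^d)$, by Property 1(ii). If they converged to $1$ on the cube, Montel's theorem and Fatou's lemma would give $1\in L^2(\mathbb R^d)$.

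### 5.2 Number of channels

**Theorem 3.** *Fix $\beta>0$. Let $X$ consist of $N\ge C$ points at mutual distances at least $N^{-\beta}$.*

**(i)** *For all labels $y\in[-1,1]^N$,*
$$\mathcal R_q(y)\le CN^{C/q}\log^2N\quad\text{if }q\ge3d+2,\qquad \mathcal R_q(y)\le C\log N\quad\text{if }q\ge(\log N)^{1+\eta}.$$

**(ii)** *Let $q\ge d+1$ and let $y$ be uniform in $\{-1,1\}^N$. With probability at least $1-2^{1-N/4}$,*
$$\mathcal R_q(y)\ge\mathcal R_q(y,1/2)\ge c\max\big(\log N,\ N^{1/(4q)}\big).$$

For random signs and $q\ge3d+2$, the two bounds give the trade-off
$$\log\mathcal R_q(y)\asymp\frac{\log N}{q}+\log\log N .$$
With $(\log N)^{1-\eta}$ channels, the cost is at least $c\exp(\frac14\log^\eta N)$. With $(\log N)^{1+\eta}$ channels it is of order $\log N$, and no further lifting changes this order.

**Remark 2 (Two logarithms).** Let $y$ be a sign vector, $g$ its kernel interpolant and $M=\|y\|_X\ge1$. Write $z=(x,u)\in\mathbb R^{d+1}$. Run the unit-norm field $M^{-1}g(x)e^{-u^2/2}e_{d+1}$ for unit time, and then $u(1-u^2)e^{-|z|^2/2}e_{d+1}$ for time $C\log(2M)$. This shows that $\mathcal R_{d+1}(y,1/2)\le C\log(2M)$. For random signs, Theorem 3(ii) then gives $\log N\le C\log\log M$. The lifted cost is thus $O(\log\log\|y\|_X)$, a gain that Theorem 1 excludes for Matérn kernels.

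### 5.3 Consequence for gradient descent

**Corollary 1.** *In the setting of Theorem 3, let $y$ be uniform in $\{-1,1\}^N$ and $q\ge(\log N)^{1+\eta}$. Run GD on the quadratic empirical risk from $v^0=0$, with arbitrary step sizes. With probability at least $1-2^{1-N/4}$, every iterate or limit that fits all labels within $1/2$ has norm at least $cN^{1/(4d+4)}$. Yet an exact interpolant of norm at most $C\log N$ exists.*

*Proof.* By [1, Property 1], the gradient at time $t$ is a linear combination of the fields $K(\cdot,z^i_t)p^i_t$. Here $z^i$ is the trajectory of the $i$-th input, $\dot p^i_t=-Dv_t(z^i_t)^\top p^i_t$, and $p^i_1\in\mathbb Re_q$.

Suppose that $v\in L^2(V_{\mathcal E})$. Its values lie in $\mathcal E$, so $z^i_t\in\mathcal E$. It is even in the variables orthogonal to $\mathcal E$, so $Dv_t(z^i_t)^\top$ has range in $\mathcal E$, and $p^i_t\in\mathcal E$. The gradient therefore belongs to $L^2(V_{\mathcal E})$. By induction, all iterates lie in this closed subspace, which is the model in dimension $d+1$. Apply Theorem 3(ii) in that dimension and Theorem 3(i) in dimension $q$. ∎

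**Remark 3.** The same argument applies to Matérn kernels and to arbitrary $A,B$, with $\mathcal E=\operatorname{Range}A+\operatorname{Range}B^\top$. At infinite width and from $v^0=0$, the lifted model of [1] thus trains like a model of dimension at most $d+1$ with modified matrices. The argument does not apply to finitely many random features, which break the symmetry.

## 6 Conclusion

The value of additional channels depends on the regularity of the residuals. They change the cost by at most a constant factor for Matérn kernels, and they can lower it exponentially for the Gaussian kernel.

We have not determined the optimal additive term in Theorem 2, the exact cost for $q$ near $\log N$, or the dependence of the constants on $d$. It also remains open whether training with weight decay, from an initialization that breaks the symmetry, finds the interpolants of small norm.

## A Proofs of Section 3

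*Proof of Property 1.* Let $\gamma_\sigma=\mathcal N(0,\sigma^{-2}\mathrm{Id}_q)$. We can write
$$g(\zeta)=\int e^{i\zeta\cdot\omega}\xi(\omega)\,d\gamma_\sigma(\omega),\qquad\|\xi\|_{L^2(\gamma_\sigma)}=\|g\|_\sigma .$$
This formula defines an entire map. The Cauchy–Schwarz inequality gives the first bound in (i), and Cauchy's estimate on complex lines gives the second.

For (ii), treat one component of $g$ and consider the operator $T:\xi\mapsto g\circ\psi$. The kernel of $TT^*$ is $e^{-w\cdot w/2\sigma^2}$, where $w=\psi(x)-\overline{\psi(x')}$. We have $|\operatorname{Re}w|\ge|x-x'|/\Lambda-2a\sigma$ and $|\operatorname{Im}w|\le2a\sigma$. The kernel is therefore bounded in modulus by $C_ae^{-|x-x'|^2/4\Lambda^2\sigma^2}$. Schur's test gives $\|T\|^2\le C_a(\Lambda\sigma)^d$. Summing the squared estimates over the components introduces no dependence on $q$. ∎

## B Proofs of Section 4

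### B.1 Proof of Property 2

**Decomposition of $v$.** By (1), the spectral measure of $k$ is $\mu=\int\gamma_\sigma\,p_\nu(\sigma)\,d\sigma$. Write $v(z)=\int e^{iz\cdot\omega}\xi\,d\mu$ with $\|\xi\|_{L^2(\mu)}=\|v\|$, and set $g_\sigma(z)=\int e^{iz\cdot\omega}\xi\,d\gamma_\sigma$. Then
$$v=\int g_\sigma\,p_\nu\,d\sigma,\qquad\|v\|^2=\int\|g_\sigma\|_\sigma^2\,p_\nu\,d\sigma .$$
Let $v_j$ and $b_j^2$ be these two integrals restricted to $I_j$, where $I_0=(1/2,\infty)$ and $I_j=(2^{-j-1},2^{-j}]$ for $j\ge1$. By Cauchy–Schwarz, and since $\nu>1$,
$$\int_{I_j}\sigma^{d/2}\|g_\sigma\|_\sigma\,p_\nu\,d\sigma\le C2^{-js}b_j,\qquad\int_0^\infty\sigma^{-1}\|g_\sigma\|_\sigma\,p_\nu\,d\sigma\le C\|v\| .\tag{4}$$

**Decomposition of $\phi$.** Fix an even real Schwartz function $\varrho$ whose Fourier multiplier equals $1$ for $|\omega|\le1/2$ and $0$ for $|\omega|\ge1$. Put $r_j=2^{-j}/\Lambda$, $\varrho_j=r_j^{-d}\varrho(\cdot/r_j)$ and $\phi_j=\phi*\varrho_j=A+U*\varrho_j$. The map $\phi_j$ is entire, and for $|y|\le r_j$,
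$$|\phi_j(x+iy)-\phi(x)|=\Big|\int\big(\phi(x-t)-\phi(x)\big)\varrho_j(t+iy)\,dt\Big|\le C\Lambda r_j=C2^{-j}.\tag{5}$$

For $j\ge1$, the spectrum of $\phi_j-\phi_{j-1}$ lies in $\{1/4\le r_j|\omega|\le1\}$. Set $c_0=0$ and $c_j=\|\phi_j-\phi_{j-1}\|_{L^2}$. Then
$$\sup_{|y|\le r_j}\|(\phi_j-\phi_{j-1})(\cdot+iy)\|_{L^2}\le e\,c_j,\qquad\sum_jr_j^{-2s}c_j^2\le C\|U\|_{H^s}^2 .\tag{6}$$

**Telescoping.** Write $v_{<j}=v_0+\dots+v_{j-1}$. Then $v\circ\phi=\sum_jh_j$ pointwise, where $h_0=v_0\circ\phi_0$ and
$$h_j=v_j\circ\phi_j+\big(v_{<j}\circ\phi_j-v_{<j}\circ\phi_{j-1}\big).$$
The first term is bounded using (5), Property 1(ii) and (4). For the second, Property 1(i) and (4) give $\|Dv_{<j}\|\le C\|v\|$ on the convex set $\{|\operatorname{Im}\zeta|\le C2^{-j}\}$, and we use (6). Altogether,
$$\sup_{|y|\le r_j}\|h_j(\cdot+iy)\|_{L^2}\le\epsilon_j:=C\Lambda^{d/2}2^{-js}b_j+C\|v\|c_j .$$

By the Paley–Wiener theorem on tubes [19, Chapter III, §2], this bound implies $\|e^{-y\cdot\omega}\hat h_j\|_{L^2}\le\epsilon_j$ for $|y|<r_j$. Taking $y=\pm r_je_l/2$ for $1\le l\le d$ gives $\|e^{cr_j|\omega|}\hat h_j\|_{L^2}\le C\epsilon_j$.

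Since $r_j\le1$ is a dyadic sequence, $\sum_jr_j^{2s}e^{-2cr_j|\omega|}\le C(1+|\omega|)^{-2s}$. Applying Cauchy–Schwarz in $j$ at each frequency, we obtain
$$\|v\circ\phi\|_{H^s}^2\le C\sum_jr_j^{-2s}\epsilon_j^2\le C\|v\|^2\big(\Lambda^{2s+d}+\|U\|_{H^s}^2\big).\qquad∎$$

### B.2 Proof of Theorem 1

We use two published facts, valid for real $m>q/2+1$. Let $\mathcal D^m$ be the set of orientation-preserving $C^1$ diffeomorphisms of $\mathbb R^q$ that belong to $\mathrm{id}+H^m$.

- **(a)** The set $\mathcal D^m$ is open in $\mathrm{id}+H^m$. Inversion on $\mathcal D^m$ and composition $H^m\times\mathcal D^m\to H^m$ are continuous [18, 12].
- **(b)** The flow of a field in $L^1([0,1],H^m)$ is a continuous path in $\mathcal D^m$ [12].

**Lower bound.** Let $v$ have length $\ell$ and flow $\phi_t$, and set $U_t=\phi_t\circ A-A$. By (b) with $m=\nu+q/2$ and the trace theorem, $t\mapsto U_t$ is continuous in $H^s(\mathbb R^d)$. We use this only qualitatively. By (2) and Property 2,
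$$\|U_t\|_{H^s}\le C\int_0^t\|v_{t'}\|\big(e^{\kappa\ell(s+d/2)}+\|U_{t'}\|_{H^s}\big)\,dt' .$$
Grönwall's lemma gives $\|U_1\|_{H^s}\le e^{\kappa\ell(s+d/2)}(e^{C\ell}-1)$. Since $BA=0$, we have $F(v,\cdot)=BU_1$. If $v$ represents $f$, it follows that $\|f\|_X\le e^{C\ell}-1$ for a larger $C$.

**Upper bound.** It suffices to treat $q=d+1$ and $0<M=\|f\|_X<\infty$. The kernel is the same in all dimensions, so $f$ extends from $X\times\{0\}$ to a function $\bar f$ of norm $M$ in the scalar RKHS on $\mathbb R^{d+1}$.

By (a) and linearity in $g$, there is $c_*>0$ such that $\|\psi-\mathrm{id}\|\le c_*$ implies that $\psi$ is invertible and $\|g\circ\psi^{-1}\|\le C\|g\|$ for all $g$ in this RKHS. Put $\theta=\min(1,c_*/M)$ and $\psi_t=\mathrm{id}+t\theta\bar fe_q$. This path is the flow of $\theta(\bar f\circ\psi_t^{-1})e_q$, whose length is at most $C\theta M$. It sends $(x,0)$ to $(x,\theta f(x))$.

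Now run, for time $\log(1/\theta)$, a fixed smooth compactly supported field equal to $z_qe_q$ on $[-1,1]^{d+1}$. The output is $f$, and the total length is at most $C(\theta M+\log(1/\theta))\le C\log(1+M)$. ∎

## C Proofs of Section 5

We call the coordinates $d+1,\dots,q-1$ *registers*, and write $u=z_q$ for the output coordinate. A register is *fresh* if it has not been modified, in which case it equals $0$. Our controls never modify the first $d$ coordinates $x$.

### C.1 Moving the data to a sphere

Consider a control that modifies only registers, with final states $z(x)$. We say that it has *defect at most $\Delta$* if there are a center $o$, supported on the modified registers, and a radius with $\rho^2\in[d+1,d+2]$, such that
$$D(x):=|z(x)-o|^2-\rho^2\quad\text{satisfies}\quad|D|\le\Delta\ \text{ on }[-1,1]^d .$$

**Lemma 1.** **(i)** *For $T\ge1$, defect $e^{-T}$ is reached with one register and length $CT$.*

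**(ii)** *For an integer $J\ge2$, defect $e^{-2^J}$ is reached with $J+1$ registers and length $CJ\log J$.*

*Proof of (i).* On a fresh register $w$, run $\dot w=(d+1-|x|^2-w^2)e^{-|z|^2/2}$. By (3), this field has norm at most $C$. The register increases towards $w_*=(d+1-|x|^2)^{1/2}\ge1$, and $w_*-w$ decays at a rate at least $e^{-(d+1)/2}$. Take $o=0$ and $\rho^2=d+1$.

*Proof of (ii).* Suppose the defect is at most $\Delta\le J^{-2}$, and take a fresh register $w$ with basis vector $e_w$. Put
$$E(w)=\int_0^we^{t^2/2}\,dt .$$
The field $e^{\rho^2/2}e^{-|z-o|^2/2}e_w$ gives $\dot w=e^{-D/2}e^{-w^2/2}$. After time $E(1)$ we have $E(w)=E(1)e^{-D/2}$. Hence
$$\tilde w:=w-1=-\gamma D\,(1+O(\Delta)),\qquad\gamma=\frac{E(1)}{2\sqrt e}<\frac12 .$$

Next run $e^{\rho^2/2}\tilde w\,e^{-|z-o-e_w|^2/2}e_w$ for time $\log(J/2\gamma)$. During this phase $|\tilde w|\le CJ\Delta$, so its growth rate is $e^{-D/2-\tilde w^2/2}=1+O(\Delta)$. At the end,
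$$\tilde w=-\tfrac J2D\,(1+O(J\Delta)).$$
Both fields have norm $e^{\rho^2/2}\le C$, so this step has length at most $C\log J$.

Replace $o$ by $o+(1-1/J)e_w$ and $\rho^2$ by $\rho^2+J^{-2}$. The new value of $D$ is
$$D+(\tilde w+1/J)^2-J^{-2}=D+\tfrac2J\tilde w+\tilde w^2 .$$
Its modulus is at most $C_1J^2\Delta^2$, for an absolute constant $C_1\ge1$. Each step thus squares the quantity $C_1J^2\Delta$. Use (i) to make this quantity at most $1/e$, and then perform $J$ steps. The final radius satisfies $\rho^2=d+1+1/J$. ∎

### C.2 Trigonometric approximation

**Lemma 2.** *Let $r\in(0,1]$ and $\epsilon\in(0,1/2]$. There are an integer $M\le Cr^{-3}\log(1/\epsilon)$ and a linear map $h\mapsto\tau$ with the following property. If $h$ is holomorphic on $X_r$, real at real points and bounded by $1$, then $\tau$ is a real trigonometric polynomial of degree at most $3M$ in each variable, with $|\tau|\le CM^d$ on $\mathbb R^d$ and $|\tau-h|\le\epsilon$ on $X$.*

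*Proof.* Extend $h$ by zero from $X_r\cap\mathbb R^d$ to $[-\pi,\pi)^d$. Let $\tau$ be its periodic convolution with $\Theta^{\otimes d}$, where
$$\Theta(t)=\frac{\sin((2M+\frac12)t)}{2\pi\sin(t/2)}\cos^{2M}(t/2).$$
This kernel has degree $3M$ and satisfies $|\Theta(t)|\le M\cos^{2M}(t/2)$. This gives the degree of $\tau$ and its uniform bound. It also shows that the region outside $[-r/2,r/2]^d$ contributes at most $CM^de^{-cMr^2}$ to the convolution.

For $\varphi$ holomorphic and bounded by $1$ on $\{|t|<r\}$, we claim that
$$\int_{-r/2}^{r/2}\varphi\,\Theta\,dt=\varphi(0)+O(e^{-cMr^2}).$$
Indent the path at $0$ and split the sine in the numerator into two exponentials. Move each integral to the three other sides of the rectangle of height $r/4$ over $[-r/2,r/2]$, in the half-plane where its exponential decays. The residue at $0$ gives $\varphi(0)$.

The new contours have length $O(r)$, and on them $|\sin(t/2)|\ge cr$. Moreover,
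$$|\cos(t/2)|^2=\tfrac12(\cos\operatorname{Re}t+\cosh\operatorname{Im}t).$$
On the vertical sides this is at most $1-cr^2$. On the horizontal side it is at most $e^{r/4}$, while the exponential has modulus at most $e^{-Mr/2}$. This proves the claim.

Applying the claim to one variable at a time gives $|\tau-h|\le CM^de^{-cMr^2}$ on $X$. This is at most $\epsilon$ for $M=\lceil Cr^{-3}\log(1/\epsilon)\rceil$ with $C$ large. ∎

### C.3 Proof of Proposition 1

Let $n=\lceil C(a+J_\epsilon)\rceil$ with $C$ large. We first build a control for ideal states, which are as in Lemma 1 but with $D=0$. Step 5 removes this assumption.

Pair the remaining registers into complex ones. In Steps 1–3, every complex register has a modulus independent of $x$, and the squared moduli sum to at most $C$. Hence $|z-o|^2=\rho(t)^2\le C$ is independent of $x$. A polynomial field $P$ is then executed exactly by
$$e^{\rho(t)^2/2}e^{-|z-o|^2/2}P,$$
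whose norm is at most $C\|P\|_{\mathcal F}$. For a complex register $w$, (3) gives $\|w^j\|_{\mathcal F}^2=2^jj!$. These norms are multiplicative over distinct registers.

**Proof of (i).**

**Step 1: characters.** For each $l\le d$, run $\dot w=1$ and then $\dot w=ix_lw$ on a fresh register, each for unit time. The register now holds $\chi_l=e^{ix_l}$.

**Step 2: doubling.** Fix $l$, and suppose that $w_j=\chi_l^{2^j}/(k-j)$ for $0\le j<k$. Run $\dot w_k=w_{k-1}^2$ on a fresh register for unit time. Then run, for unit time and simultaneously,
$$\dot w_j=-\log\Big(1+\frac1{k-j}\Big)w_j\qquad(j<k).$$
The hypothesis now holds with $k+1$ in place of $k$. Since $\sum_{i\ge1}i^{-2}<\infty$, both the norm of this field and the sum of the squared moduli are bounded independently of $k$. After length $Cn$, all the $\chi_l^{2^j}$ with $j<n$ are stored with modulus at least $1/n$.

**Step 3: grouping.** Multiplying $n$ such registers at once would lead to a cost of order $n\log n$. We therefore precompute partial products.

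Let $m=\lceil\eta\log_2n\rceil$. For each $l$, split the $n$ registers into $\lceil n/m\rceil$ blocks of size at most $m$. There are $p=d\lceil n/m\rceil$ blocks in total. Put $Q=p2^m\le Cn^{1+\eta}$.

For each nonempty subset $S$ of a block, take a fresh register and run $\dot w_S=\alpha_S\prod_{j\in S}w_j$ for unit time. Choose $\alpha_S>0$ so that the final modulus is $Q^{-1}(2n)^{-m}$. Then $\alpha_S\le Q^{-1}2^{-m}$, so these operations have total length at most $1$.

Now run $\dot w_S=w_S$ on all these registers simultaneously, until their modulus is $1/Q$. The length is at most
$$C\sqrt Q\,m\log(2n)\le Cn^{3/4}\log^2(2n)\le Cn .$$

Let $j\in\mathbb Z^d$ with $|j|_\infty<2^n$. Expanding each $|j_l|$ in base $2$ writes $e^{ij\cdot x}$ as a product of at most $p$ factors $Qw_S$ or $Q\bar w_S$, on distinct registers. The $\mathcal F$-norm of this product is at most
$$(2Q)^p\le e^{Cn}.\tag{7}$$

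**Step 4: output.** Let $\tau$ be a real trigonometric polynomial of degree less than $2^n$ in each variable, with $|\tau|\le C2^{dn}$. By (7), $\tau(x)$ is the value of a real polynomial $\Pi$ of the registers. This polynomial is linear in $\tau$ and satisfies $\|\Pi\|_{\mathcal F}\le e^{C_2n}$ for a constant $C_2$, which we may take large. Put $\theta=e^{-C_2n}$.

Keep the registers fixed, and run
$$\dot u=\theta\,\tau(x)\,e^{-u^2/2}\ \text{ for unit time},\qquad\text{then}\qquad\dot u=u\,e^{-u^2/2}\ \text{ for time }\log(1/\theta).$$
These dynamics come from the polynomial fields $\theta\,\Pi e_q$ and $ue_q$ through (3). Their total length is at most $Cn$.

The first phase ends with $E(u)=\theta\tau(x)$. The second phase multiplies
$$H(u)=u\exp\int_0^u\frac{e^{t^2/2}-1}{t}\,dt$$
by $1/\theta$. Both $E$ and $H$ are entire, and have derivative at least $1$ on $\mathbb R$. The final output is thus the unique real solution of
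$$G(u)=\tau(x),\qquad G(u):=\theta^{-1}E\big(H^{-1}(\theta H(u))\big).$$

Near $0$, the function $E\circ H^{-1}$ is holomorphic and equals $t+O(t^2)$. So $G\to H$ uniformly on the complex disc of radius $4$ as $\theta\to0$. For $C_2$ large, $G$ is therefore holomorphic and bounded by an absolute constant on this disc, and $G'\ge1/2$ on $[-3,3]$.

Apply Lemma 2 to a fixed multiple of $G\circ g$. It gives $\tau$ with $|\tau-G\circ g|\le\epsilon/4$ on $X$. By the choice of $n$, this $\tau$ satisfies the degree and size conditions above, uniformly in $\theta$. The output then satisfies $|u-g(x)|\le\epsilon/2$ on $X$. Only the field $\theta\,\Pi e_q$ depends on $g$, and it does so continuously.

**Step 5: the defect.** Steps 1–4 have length at most $\ell=Cn$, uniformly in $g$. Precede them by Lemma 1(ii), with the smallest $J\ge2$ such that $2^J\ge\kappa\ell+\log(2/\epsilon)$. Write $\Delta=e^{-2^J}$.

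Since $\rho^2-|x|^2\ge1$, rescaling the registers of Lemma 1 about $o$ turns the actual state into an ideal state with the same $x$, at distance at most $\Delta$. By (2), their outputs differ by at most $e^{\kappa\ell}\Delta\le\epsilon/2$.

Finally, $J\le C(\log n+J_\epsilon)$. The total length is at most $C(n+J\log J)\le C(a+J_\epsilon\log J_\epsilon)$. The number of coordinates used is at most $d+J+2+2dn+2Q\le Cn^{1+\eta}$.

**Proof of (ii).** Put
$$p=\min\Big(n,\Big\lfloor\frac{q-d-2}{2d}\Big\rfloor\Big),\qquad b=\lceil2^{n/p}\rceil .$$
In place of Steps 1–3, we store $w_j=\chi_l^{b^j}/p$ for $0\le j<p$ and each $l$. The register $w_0$ is obtained as in Step 1. To obtain $w_{j+1}$, run $\dot w_{j+1}=(2b)^{-b}w_j^b$ for unit time, and then $\dot w_{j+1}=w_{j+1}$ until the modulus is $1/p$. This takes length at most $Cb\log(2bp)$.

Expanding frequencies in base $b$ replaces the bound (7) by $(2bp)^{dbp}$. Since $2^n\le b^p$, Step 4 applies with $\log(1/\theta)=Cbp\log(2bp)$. The length so far is at most $\ell=C(bp)^2$.

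In Step 5, use Lemma 1(i) with $T=\kappa\ell+\log4$. The construction uses $d+2+2dp\le q$ coordinates. As $n/p\le1+Cn/q$ and $n\le Ca$, its length is at most $C(bp)^2\le Ca^2e^{Ca/q}$. ∎

### C.4 Proof of Theorem 2

Part (ii) follows from Proposition 1(i), applied with an admissible radius such that $a\le2\mathcal A(f,\epsilon)$.

For (i), let $v$ have length $\ell$ and fit $f$ within $\epsilon$. By Property 1(i), $\|Dv_t\|\le C\|v_t\|$ on $\{|\operatorname{Im}\zeta|\le1\}$. By Grönwall's lemma, a complex trajectory starting within $\frac12e^{-C\ell}$ of a real point stays within $1/2$ of the real trajectory. It depends holomorphically on its starting point.

Thus $F(v,\cdot)$ is holomorphic on $X_r$ for $r=e^{-C\ell}/(2\sqrt d)$, and is bounded there by $1+\epsilon+1/2\le2$. Hence $\mathcal A(f,\epsilon)\le C(1+\ell)$. ∎

### C.5 Proof of Theorem 3

**Proof of (i).** For $r=N^{-\beta}/(2\sqrt d)$, the polydiscs forming $X_r$ are disjoint. Every $y'\in[-2,2]^N$ thus defines a locally constant element of $\mathcal H(X,r)$, and $a\le C\log N$.

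Apply Proposition 1 with $\epsilon=1/2$. In case (i) of that proposition, use the exponent $\eta/2$, which absorbs the constant in the condition on $q$ for large $N$. We obtain controls with the stated norms. Their output vector $\Phi(y')$ is continuous in $y'$ and satisfies $|\Phi(y')-y'|_\infty\le1/2$.

The map $y'\mapsto y+y'-\Phi(y')$ sends $[-2,2]^N$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(y')=y$.

**Proof of (ii).** We prove two lower bounds and combine them.

*Close pairs.* Divide the cube into at most $N/2$ cells of diameter $CN^{-1/d}$, and pair the points within each cell. This gives at least $N/4$ disjoint pairs. With probability at least $1-2^{-N/4}$, some pair has opposite labels. Its outputs must differ by at least $1$, so (2) gives
$$\mathcal R_q(y,1/2)\ge c\log N.\tag{8}$$

*Counting.* Fix $R\ge0$ and put $L=q+R$. A flow of length at most $R$ is a composition of at most $CL$ flows $\psi$, each of length at most $1/(2e)$. By Property 1(i), each $\psi$ is holomorphic on $\{|\operatorname{Im}\zeta|<1/2\}$ and satisfies $|\psi-\mathrm{id}|\le1/2$ there.

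The cube $[-2L,2L]^q$ contains the $1$-neighborhood of all trajectories of the inputs. Cover it by at most $(CL)^{3q/2}$ disjoint cubes of side $1/(2\sqrt q)$. At the center of each cube, expand $\psi-\mathrm{id}$ on the polydisc of radius $1/(2\sqrt q)$. After rescaling to the unit polydisc, the coefficients have modulus at most $1/2$, and the cube becomes $[-1/2,1/2]^q$.

Keep the terms of degree less than $n$ in each variable, and round their coefficients to multiples of $2^{-n}$. The resulting error is at most $2q^{3/2}2^{q-n}$. By (2), composing these approximations changes the output by at most $CLe^{\kappa R}$ times this error. For $n=\lceil CL\rceil$ this is less than $1/2$. The same bound keeps all intermediate points inside the covered region.

The rounded coefficients therefore determine any sign vector that the flow fits within $1/2$. Since $q\ge2$, they are described by at most
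$$CL\cdot(CL)^{3q/2}\cdot qn^q\cdot(n+1)\le(CL)^{4q}$$
bits. If $(CL)^{4q}\le N/2$, a uniform sign vector can be fitted with probability at most $2^{-N/2}$. With probability at least $1-2^{-N/2}$, we thus have
$$\mathcal R_q(y,1/2)+q\ge cN^{1/(4q)}.\tag{9}$$

If $q\le\log N$, then (8) gives $q\le C\mathcal R_q(y,1/2)$, and the claim follows from (8) and (9). If $q>\log N$, then $N^{1/(4q)}\le e^{1/4}$, and (8) suffices. ∎
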